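\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{hypP}{Hypothesis PC}
\newtheorem*{hypN}{Hypothesis NGCA}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\vopt}{v^{\rm opt}}
\newcommand{\tr}[2]{[#1]^{\downarrow,#2}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}\small #1\end{minipage}}\end{center}}

\title{Approximation Barriers for Sparse Best Rank-1 Approximation\\ to Higher-Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

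\begin{document}
\maketitle

\begin{abstract}
Mao and Yang gave four approximation algorithms for the sparse tensor best rank-1 approximation (BR1Approx) problem and asked which ratio is best possible. We prove a barrier for every order and every polynomial sparsity level $r=n^\gamma$, by a reduction from non-Gaussian component analysis below its conjectured computational threshold. The barrier has three regimes and is strongest at $r=n^{3/4}$. There, no polynomial-time algorithm for third-order tensors attains the ratio $n^{-9/16+\epsilon}$, although $n^{-1/2}$ is attainable both for $r\le\sqrt n$ and for $r=n$. The barrier also shows that two of the four algorithms are essentially optimal in explicit regimes. For the first algorithm, the ordinary planted clique conjecture suffices. Unconditionally, we determine the sparse best rank-1 approximation ratio of every tensor space, up to a factor depending only on the order, which answers a second question of Mao and Yang.
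\end{abstract}

\section{Introduction}

Multiway data are commonly summarized by a few rank-1 tensors. In high dimensions the factors are often required to be sparse, so that they select features and can be interpreted. The basic step of such a decomposition is the sparse tensor BR1Approx problem, which maximizes a multilinear form over sparse unit vectors.

Consider a tensor of order $d$ with side $n$ and sparsity level $r$. For the dense problem $r=n$, the ratio $\Omega((\ln n/n)^{(d-2)/2})$ is attainable in polynomial time \cite{So,HJLZ}. For sparse matrix PCA, Chan et al.\ \cite{CPR} obtained the ratios $r^{-1/2}$ and $r/n$. Mao and Yang \cite{MY} carried these ideas over to sparse tensors. They conjectured that the best ratio is the dense ratio multiplied by $(r/n)^{d/2}$. They also asked for the sparse counterpart of Qi's best rank-1 approximation ratio of a tensor space \cite{Qi}.

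Less is known about the limits of approximation. Tang et al.\ \cite{THZ} recently excluded ratios much better than $r^{-1/2}$ for sparse matrices, assuming the planted clique conjecture. They also excluded ratios much better than $n^{-(d-2)/4}$ for dense tensors, assuming a low-degree conjecture. For sparse tensors, the detection thresholds of sparse spiked models \cite{LZ,CD} implicitly give the barrier $r^{-(d-1)/2}$ for $r\le\sqrt n$, under hypergraphic planted clique or low-degree assumptions. None of these barriers goes beyond $n^{-(d-1)/4}$. For $d=3$ this is $n^{-1/2}$, so they leave open whether the dense guarantee can be kept at all sparsity levels.

We show that it cannot, provided that non-Gaussian component analysis (NGCA) is hard below its moment threshold. Our main result, Theorem \ref{th:main}, covers all polynomial sparsity levels, equal or not. At $r=n^{3/4}$ it gives the barrier $n^{-(5d-6)/16}$, which goes beyond $n^{-(d-1)/4}$ for every $d\ge3$. In our construction, a single hidden direction is a spike of a dense core tensor and also has a sparse representative in every mode. The losses caused by multilinearity and by sparsity therefore multiply. The core is built from the NGCA samples themselves, by adapting the parity tensor of Frieze and Kannan \cite{FK} and Brubaker and Vempala \cite{BV} to low-rank kernel matrices.

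As consequences, Algorithms A and B of \cite{MY} have optimal exponents in explicit regimes. We also determine the sparse best rank-1 approximation ratio in all formats (Theorem \ref{th:ratio}). The barriers are conditional, and for equal sparsity levels above $\sqrt n$ we do not have a matching algorithm.

Sect.~\ref{sec:model} fixes the model and the hypotheses. Sect.~\ref{sec:barrier} proves the barriers. Sect.~\ref{sec:ratio} treats the ratio of a tensor space, and Sect.~\ref{sec:concl} concludes.

\section{Sparse Tensor Best Rank-1 Approximation}\label{sec:model}

We follow the notation of \cite{MY}. For $\A\in\R^{n_1\times\cdots\times n_d}$, write $\A\x_1\cdots\x_d=\langle\A,\x_1\circ\cdots\circ\x_d\rangle$. Omitting $\x_d$ gives a vector in $\R^{n_d}$. The order $d\ge3$ is fixed, and the problem is
\begin{equation}\label{prob}
\boxed{\ \vopt(\A)=\max\ \A\x_1\cdots\x_d\quad{\rm s.t.}\quad\|\x_j\|=1,\ \|\x_j\|_0\le r_j,\ 1\le j\le d.\ }
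\end{equation}
The vector $\tr{\y}{q}$ keeps the $q$ entries of $\y$ of largest magnitude and sets the others to zero. The entrywise product is denoted by $*$.

An algorithm \emph{attains the ratio} $\rho$ if, on every input, it returns with probability at least $1/2$ a feasible point of value at least $\rho\,\vopt$. By repetition we may assume that this probability tends to one. We count real arithmetic operations. Rounding our tensors to polynomially many bits would not affect any of the gaps below. For $r_1\le\cdots\le r_d$, Algorithms A and B of \cite{MY} attain
\begin{equation}\label{eq:AB}
\rho_A=\frac1{\sqrt{r_1\cdots r_{d-1}}},\qquad
\rho_B=\sqrt{\frac{r_{d-1}r_d}{n_{d-1}n_d\,r_1\cdots r_{d-2}}}.
\end{equation}

A test \emph{distinguishes} two sequences of distributions if both of its error probabilities tend to zero. Our first hypothesis is the usual planted clique conjecture.

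\begin{hypP}
For fixed $\beta<1/2$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^\beta\rceil$ random vertices.
\end{hypP}

In NGCA one observes $N$ samples in $\R^M$. Under the null law they are independent standard Gaussian vectors. Under the planted law, a uniformly random unit vector $\bv$ is drawn first. The samples are then independent, have law $\nu$ along $\bv$, and are independently standard Gaussian on $\bv^\perp$. Let $h_k$ be the orthonormal Hermite polynomials and put $c_k=\E_\nu h_k$. The threshold predicted for tests based on moments of order $k$ is $Nc_k^2\approx M^{k/2}$.

\begin{hypN}
Fix $\zeta>0$, and let $M\to\infty$ with $N\le M^{O(1)}$. Let $\nu$, which may depend on $M$, be a mixture of boundedly many Gaussians, each of variance at least $1/2$. If
\begin{equation}\label{eq:threshold}
Nc_k^2\le M^{(1/2-\zeta)k}\qquad\text{for all }k\ge1,
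\end{equation}
then no randomized polynomial-time test distinguishes the planted law from the null law.
\end{hypN}

This is the low-degree prediction for NGCA, and we need it only for the mixture \eqref{eq:nu} below. Lower bounds for NGCA are known, in various parameter ranges, for statistical queries \cite{DKS}, low-degree polynomials \cite{MW,DH} and sums of squares \cite{DKPP}. The variance condition excludes the nearly discrete laws on which lattice methods succeed \cite{ZSWB}. Low-degree predictions are known to fail for some other problems (see the discussion in \cite{THZ}), so the hypothesis is specific to this one. For completeness we include the standard calculation supporting it \cite{KWB,MW}.

\begin{proposition}
Under \eqref{eq:threshold}, every polynomial $f$ of the samples of degree $D\le M^{\zeta}$ satisfies $|\E_{\rm planted}f-\E_{\rm null}f|\le o(1)\sqrt{{\rm Var}_{\rm null}f}$.
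\end{proposition}
\begin{proof}
Given $\bv$, the degree-$k$ Hermite component of the likelihood ratio of a sample $\bu$ is $c_kh_k(\langle\bu,\bv\rangle)$. The components for two directions $\bv,\bv'$ have inner product $c_k^2t^k$, where $t=\langle\bv,\bv'\rangle$. Hence the squared norm of the functional $\E_{\rm planted}$, on polynomials of degree at most $D$, is obtained by truncating $(\sum_kc_k^2t^k)^N$ at degree $D$ and averaging over independent $\bv,\bv'$. For $k\le D$ we have $0\le\E t^k\le(D/M)^{k/2}$. So the squared norm is at most
\[
\exp\Big(N\sum\nolimits_{k\ge1}c_k^2(D/M)^{k/2}\Big)\le\exp\Big(\sum\nolimits_{k\ge1}M^{-\zeta k/2}\Big)=1+o(1).
\]
The constant polynomial contributes $1$, and the claim follows.
\end{proof}

\section{Reductions and Approximation Barriers}\label{sec:barrier}

Throughout this section $n_1=\cdots=n_d=n\to\infty$ and $r_j=\lfloor n^{\gamma_j}\rfloor$, with fixed $0<\gamma_1\le\cdots\le\gamma_d\le1$. The constants $c,C>0$ depend only on $d$, and $\lesssim$ hides a factor $C(\ln n)^C$. An event is \emph{overwhelming} if it fails with probability $n^{-\omega(1)}$. All such bounds below are uniform, so polynomially many overwhelming events can be intersected.

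We begin with tools shared by the two reductions. Let $1\le m\le n$. A random matrix $W\in\R^{n\times n}$ is \emph{$m$-admissible} if, for every fixed matrix $Z$ and every $p\ge1$,
\begin{equation}\label{eq:adm}
\Pr\big(|\langle W,Z\rangle|>2(\sqrt p+p/\sqrt m)\|Z\|_F\big)\le2e^{-p}.
\end{equation}
This property is preserved by transposition.

\begin{proposition}\label{prop:adm}
A matrix of independent uniform signs is $m$-admissible. So is $GH^\top/\sqrt m$, where $G,H\in\R^{n\times m}$ are independent standard Gaussian matrices.
\end{proposition}
\begin{proof}
The first claim is Hoeffding's inequality. For the second, let $\|Z\|_F=1$ and let $\sigma_i$ be the singular values of $Z$. By rotation invariance, for $\lambda^2\le m/2$,
\[
\E e^{\lambda\langle W,Z\rangle}=\prod\nolimits_i(1-\lambda^2\sigma_i^2/m)^{-m/2}\le e^{\lambda^2}.
\]
Thus $|\langle W,Z\rangle|>\lambda+p/\lambda$ has probability at most $2e^{-p}$. Take $\lambda=\min\{\sqrt p,\sqrt{m/2}\}$.
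\end{proof}

For an integer $q\ge1$, a \emph{$q$-family} is a finite set $\mathcal X\subset\R^n$ with $\ln|\mathcal X|=O(q\ln n)$ whose members satisfy $\|\x\|\le1$ and $\|\x\|_\infty\le q^{-1/2}$. For such an $\x$, the numbers $x_k^2$ are at most $1/q$ and sum to at most $1$. Therefore
\begin{equation}\label{eq:flat}
\|\x*\y\|\le q^{-1/2}\|\tr{\y}{q}\|\qquad\text{for all }\y\in\R^n.
\end{equation}
The set $\mathcal S_k$ of vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$, is a $k$-family. The $k$-th largest magnitude in $\y$ is at most $k^{-1/2}\max_{\x\in\mathcal S_k}\langle\x,\y\rangle$. Summing squares gives
\begin{equation}\label{eq:sparse}
\|\tr{\y}{q}\|\le\sqrt{1+\ln q}\ \max_{k\le q}\max_{\x\in\mathcal S_k}\langle\x,\y\rangle.
\end{equation}

Given matrices $W^{ab}$ for $1\le a<b\le d$, define their \emph{product tensor} by
\begin{equation}\label{eq:product}
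\T_{i_1\cdots i_d}=\prod\nolimits_{a<b}W^{ab}_{i_ai_b}.
\end{equation}
For sign matrices this is the parity tensor of \cite{FK,BV}, where its spectral norm was bounded by $\sqrt n$ times a power of $\ln n$. We need a bound that depends on the number of test vectors instead of on $n$, and that allows the matrices to have rank $m\ll n$.

\begin{lemma}\label{lem:product}
Let $d\ge2$, and let the $W^{ab}$ be independent and $m$-admissible. Let $\mathcal X_1,\ldots,\mathcal X_d$ be fixed sets and put $\Phi=\max_{\x_a\in\mathcal X_a}|\T\x_1\cdots\x_d|$.
\begin{enumerate}
\item[(i)] If each $\mathcal X_a$ is a $q_a$-family with $q_a\le m$, then $\Phi\lesssim\sqrt{\max_aq_a}$ with overwhelming probability.
\item[(ii)] Suppose that each $\mathcal X_a$ lies in the unit ball, and either consists of $m$-sparse vectors or satisfies $\ln|\mathcal X_a|=O(m\ln n)$. Then $\Phi\lesssim\sqrt m$ with overwhelming probability.
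\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on $d$. Relabel the modes so that $q_1\le\cdots\le q_d$, and put $q=q_{d-1}$. Let $\T'$ be the product tensor of the first $d-1$ modes. For $1\le i\le n$ define
\[
\y_i=\T'(\x_1*W^{1d}\mathbf e_i)\cdots(\x_{d-2}*W^{d-2,d}\mathbf e_i)\in\R^n,
\]
which is the all-one vector when $d=2$. Then
\[
\T\x_1\cdots\x_d=\langle W^{d-1,d},Z\rangle,\qquad Z\mathbf e_i=x_{d,i}\,(\x_{d-1}*\y_i),
\]
and $Z$ does not involve $W^{d-1,d}$.

We claim that, with overwhelming probability,
\begin{equation}\label{eq:claim}
\|\tr{\y_i}{q}\|\lesssim\sqrt q\qquad\text{for all $i$ and all }\x_a\in\mathcal X_a,\ a\le d-2.
\end{equation}
This is clear for $d=2$. Let $d\ge3$. By \eqref{eq:adm} with $p=\ln^2n$, it is overwhelming that all entries of $W^{1d},\ldots,W^{d-2,d}$ have magnitude at most $4\ln^2n$. Condition on such matrices. For $a\le d-2$, the vectors
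\[
(\x_a*W^{ad}\mathbf e_i)/(4\ln^2n),\qquad \x_a\in\mathcal X_a,\ 1\le i\le n,
\]
form a $q_a$-family, and the law of $\T'$ is unchanged. Apply the induction hypothesis to $\T'$ with these families and with $\mathcal S_k$ in mode $d-1$, for every $k\le q$. Each resulting maximum is $\lesssim\sqrt q$, so \eqref{eq:sparse} gives \eqref{eq:claim}.

By \eqref{eq:flat} and \eqref{eq:claim}, simultaneously for all tuples,
\[
\|Z\|_F^2\le\sum\nolimits_ix_{d,i}^2\,q^{-1}\|\tr{\y_i}{q}\|^2\lesssim1.
\]
Now condition on all matrices except $W^{d-1,d}$, and apply \eqref{eq:adm} with $p=q_d\ln^2n$. There are only $e^{O(q_d\ln n)}$ tuples, so a union bound applies. Since $q_d\le m$, we have $\sqrt p+p/\sqrt m\lesssim\sqrt{q_d}$, and (i) follows.

(ii) Write each $\x\in\mathcal X_a$ as $\tr{\x}{m}+\x'$. The remainders $\x'$ form an $m$-family. Expand $\T\x_1\cdots\x_d$ into $2^d$ terms. Applying \eqref{eq:sparse} one mode at a time, we can replace each $m$-sparse argument by a member of some $\mathcal S_k$ with $k\le m$, at the cost of a factor $\sqrt{1+\ln m}$. It remains to apply (i) to at most $(m+1)^d$ choices of families.
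\end{proof}

\subsection{The first reduction}

The first reduction treats $r_d<\sqrt n$ and illustrates the use of Lemma \ref{lem:product}. It extends the matrix barrier of \cite{THZ} to all orders without any assumption on hypergraphs.

\begin{theorem}\label{th:pc}
Assume Hypothesis PC and let $\gamma_d<1/2$. There is a constant $C$ such that no polynomial-time algorithm attains the ratio $(\ln n)^C\rho_A$.
\end{theorem}
\begin{proof}
Fix $\beta\in(\gamma_d,1/2)$ and split the $N=dn$ vertices into $d$ equal parts. Let $W^{ab}$ have entry $1$ for an edge and $-1$ for a non-edge between parts $a$ and $b$. Take $\A=\T$.

Without a planted clique, Lemma \ref{lem:product}(ii) with $m=r_d$ gives $\vopt\lesssim\sqrt{r_d}$ with overwhelming probability. With one, each part contains at least $r_d$ clique vertices with probability tending to one. Then $\A$ has an all-one $r_1\times\cdots\times r_d$ subtensor, so $\vopt\ge\sqrt{r_d}/\rho_A$. The algorithm returns a value of at least $(\ln n)^C\sqrt{r_d}$, which distinguishes the two cases if $C$ is large.
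\end{proof}

\subsection{The second reduction}

Cliques larger than $\sqrt n$ are easy to detect, so a different source is needed for larger sparsity levels. Define
\begin{equation}\label{eq:Gamma}
\kappa_j=\min\big\{r_j,\ r_j^{1/2}n^{1/4},\ n\,r_d^{-1/2}\big\}^{1/2},\qquad
\Gamma=\frac{\kappa_1\cdots\kappa_d}{\sqrt{r_d}}.
\end{equation}

\begin{theorem}\label{th:main}
Assume Hypothesis NGCA. For all $0<\gamma_1\le\cdots\le\gamma_d\le1$ and every $\epsilon>0$, no polynomial-time algorithm attains the ratio $n^{\epsilon}/\Gamma$ for \eqref{prob}.
\end{theorem}

Put $m=r_d$, $\ell=d(d+1)/2$, $M=\ell m$ and $N=2dn$. The reduction is the following.

\algbox{
\begin{center}Reduction $\A={\rm build\_tensor}(\bu_1,\ldots,\bu_N)$\end{center}

1. Split the $M$ coordinates into $\ell$ blocks of size $m$: a block $[a]$ for each mode $a$, and a block $[ab]=[ba]$ for each pair $a<b$. Split the samples into $2d$ groups of size $n$, stored as the rows of $X_1,\ldots,X_d,U_1,\ldots,U_d\in\R^{n\times M}$. A bracket after a matrix or vector denotes restriction to that block.

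\smallskip
2. Let $\T$ be the product tensor \eqref{eq:product} of the matrices $W^{ab}=X_a[ab]X_b[ab]^\top/\sqrt m$.

\smallskip
3. Let $Y_a=X_a[a]/\sqrt n$ and $V_a=U_a[a]/\sqrt m$, both in $\R^{n\times m}$.

\smallskip
4. Return the tensor given by $\A\x_1\cdots\x_d=\T(Y_1V_1^\top\x_1)\cdots(Y_dV_d^\top\x_d)$.
}

The reduction takes $O(n^{d+1})$ operations. Its output has an $m\times\cdots\times m$ Tucker core, determined by the $X_a$, and factor matrices $V_a$.

We next specify $\nu$. Let $\eta=n^{-\epsilon/(2\ell+2)}$ and $n\ge16$. For $1\le j\le d$ set
\[
\theta^2=\eta\sqrt m,\qquad\delta_0=\frac1{\sqrt n},\qquad\delta_j=\frac{r_j}{4dn},\qquad s_j=\frac{\eta\,\kappa_j^2\sqrt m}{r_j},
\]
with $\theta>0$. Let $\delta_*=1-\sum_{j=0}^d\delta_j\ge1/2$ and $s_*=\sum_{j=1}^d\delta_js_j/\delta_*$. Define
\begin{equation}\label{eq:nu}
\nu=\delta_0\,\mathcal N(\theta,1)+\sum\nolimits_{j=1}^d\delta_j\,\mathcal N(0,1+s_j)+\delta_*\,\mathcal N(0,1-s_*).
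\end{equation}
The shifted component creates the spike of the core. Component $j$ creates the sparse vector in mode $j$. The last component cancels the excess variance of components $1,\ldots,d$. The three terms in the definition of $\kappa_j$ give, respectively,
\begin{equation}\label{eq:three}
s_j\le\theta^2,\qquad\sum\nolimits_{j=1}^d\delta_js_j^2\le\frac{\theta^4}{4\sqrt n},\qquad s_*\le\frac\eta2.
\end{equation}
In particular, all variances in \eqref{eq:nu} are at least $1/2$. We first check that $\nu$ lies below the threshold.

\begin{proposition}\label{prop:below}
For large $n$, the law \eqref{eq:nu} satisfies \eqref{eq:threshold} with $\zeta=\epsilon/(4\ell+4)$.
\end{proposition}
\begin{proof}
Let $\Delta=\sum_{j=1}^d\delta_j\le\delta_*$ and $\bar s=\sum_{j=1}^d\delta_js_j/\Delta$. Then $\delta_*s_*=\Delta\bar s$ and $s_*\le\bar s$. For even $k\ge4$, Jensen's inequality and \eqref{eq:three} give
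\begin{equation}\label{eq:jensen}
\delta_*s_*^{k/2}\le\Delta\bar s^{\,k/2}\le\sum\nolimits_{j=1}^d\delta_js_j^{k/2}\le\frac{\theta^k}{4\sqrt n}.
\end{equation}
Fix $k\ge1$. The shifted component contributes $\delta_0\theta^k/\sqrt{k!}$ to $c_k$. The other components contribute nothing for odd $k$. For even $k$ they contribute
\[
\frac{(k-1)!!}{\sqrt{k!}}\Big(\sum\nolimits_{j=1}^d\delta_js_j^{k/2}+\delta_*(-s_*)^{k/2}\Big),
\]
which vanishes for $k=2$. Since $(k-1)!!\le\sqrt{k!}$, it follows from \eqref{eq:jensen} that $|c_k|\le\frac32\theta^k/\sqrt n$. Hence $Nc_k^2\le(5d\eta\sqrt m)^k$. Finally, $m\le M\le\ell n$ and $\eta=n^{-2\zeta}$ give $5d\eta\sqrt m\le M^{1/2-\zeta}$ for large $n$.
\end{proof}

The next two lemmas establish the gap.

\begin{lemma}\label{lem:null}
Under the null law, $\vopt(\A)\lesssim\sqrt m$ with probability tending to one.
\end{lemma}
\begin{proof}
The matrices $W^{ab}$, $Y_a$ and $V_a$ use disjoint sets of entries of the data, so they are independent. Each $W^{ab}$ is $m$-admissible by Proposition \ref{prop:adm}.

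The spectral norm of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$. Apply this to $X_a[a]$ with $t=\sqrt n$, and to each of the at most $n^m$ square submatrices of $U_a[a]$ of order $m$ with $t=2\sqrt{m\ln n}$. With probability tending to one, $\|Y_a\|\le3$ and $\|V_a^\top\x\|\lesssim1$ for all $m$-sparse unit vectors $\x$. Therefore
\[
\vopt(\A)\lesssim\max_{\|\w_1\|=\cdots=\|\w_d\|=1}|\T(Y_1\w_1)\cdots(Y_d\w_d)|.
\]
Let $\mathcal W$ be a $\frac12$-net of the unit sphere of $\R^m$ with at most $5^m$ points. Restricting each $\w_a$ to $\mathcal W$ loses at most a factor $2^d$. Condition on the $Y_a$ and apply Lemma \ref{lem:product}(ii) to the sets $\frac13Y_a\mathcal W$.
\end{proof}

\begin{lemma}\label{lem:planted}
Under the planted law, $\vopt(\A)\ge c\,\eta^{\ell+1}\kappa_1\cdots\kappa_d$ with probability tending to one.
\end{lemma}
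\begin{proof}
Call the component of \eqref{eq:nu} from which a sample is drawn its \emph{label}. Since $r_1\to\infty$, the following events hold with probability tending to one:
\begin{itemize}
\item every block of $\bv$ has squared norm at least $1/(2\ell)$;
\item each group $X_a$ contains at least $\sqrt n/2$ samples from the shifted component;
\item each group $U_a$ contains at least $r_a/(8d)$ samples from component $a$.
\end{itemize}
Fix $\bv$ and the labels accordingly.

We first choose the feasible point. If $\bu$ has label $a$, then $\langle\bu[a],\bv[a]\rangle$ is a centered Gaussian of variance
\[
\|\bv[a]\|^2+s_a\|\bv[a]\|^4\ge s_a/(4\ell^2).
\]
Let $\x_a$ be the normalization of $\tr{V_a\bv[a]}{r_a}$, and let $\w_a=V_a^\top\x_a$. The law of large numbers, applied to $\lceil r_a/(8d)\rceil$ samples with label $a$, shows that with probability tending to one
\begin{equation}\label{eq:overlap}
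\langle\w_a,\bv[a]\rangle=\|\tr{V_a\bv[a]}{r_a}\|\ge c\sqrt{r_as_a/m}=c\,\eta^{1/2}\kappa_a\,m^{-1/4}.
\end{equation}
Fix such $U_1,\ldots,U_d$ as well. The rows of $X_1,\ldots,X_d$ are now independent Gaussian vectors, and
\[
F=\A\x_1\cdots\x_d=\sum_{i_1,\ldots,i_d}\ \prod_a(Y_a\w_a)_{i_a}\prod_{a<b}W^{ab}_{i_ai_b}
\]
is a polynomial of degree $d^2$ in their entries.

We next compute $\E F$. Each summand involves one row $\bu$ from each $X_a$. It is multilinear in the $d$ disjoint blocks $\bu[a]$ and $\bu[ab]$, $b\ne a$. The expected outer product of these blocks equals $\mu$ times the outer product of the corresponding blocks of $\bv$, where $\mu$ depends only on the label. Indeed, for the shifted component the coordinates are independent, and $\mu=\theta^d$. For a centered component with covariance $I+s\bv\bv^\top$, Isserlis' formula gives $\mu=(d-1)!!\,s^{d/2}$ for even $d$ and $\mu=0$ for odd $d$. Writing $\mu_{a,i}$ for the value belonging to row $i$ of $X_a$, we obtain
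\begin{equation}\label{eq:mean}
\E F=\prod_{a=1}^d\Big(\frac{\langle\w_a,\bv[a]\rangle}{\sqrt n}\sum_{i=1}^n\mu_{a,i}\Big)\ \prod_{a<b}\frac{\|\bv[ab]\|^2}{\sqrt m}.
\end{equation}

A value $\mu_{a,i}$ can be negative only for the last component of \eqref{eq:nu}, and only when $d$ is even and $d\ge6$. In that case \eqref{eq:three} and \eqref{eq:jensen} give
\[
ns_*^{d/2}\le ns_*^2\,\eta^{d/2-2}\le\sqrt n\,\theta^4\eta^{d/2-2}=\sqrt n\,\theta^d\,m^{1-d/4}=o(\sqrt n\,\theta^d).
\]
Hence $\sum_i\mu_{a,i}\ge\sqrt n\,\theta^d/4$ for large $n$. Substituting this and \eqref{eq:overlap} into \eqref{eq:mean} yields
\[
\E F\ge c\,\theta^{d^2}\eta^{d/2}\,m^{-d/4}\,m^{-d(d-1)/4}\prod\nolimits_a\kappa_a=c\,\eta^{\ell}\prod\nolimits_a\kappa_a.
\]

Finally, the Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $F$ of degree at most $k$ in a Gaussian vector satisfies $\Pr(|F|\le t(\E F^2)^{1/2})\le C_0k\,t^{1/k}$, where $C_0$ is an absolute constant. Taking $t=\eta$ shows that $|F|\ge\eta\,\E F$ with probability tending to one. Since the sign of $\x_1$ is free, $\vopt(\A)\ge|F|$.
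\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that an algorithm attains the ratio $n^\epsilon/\Gamma$, and run it on $\A$. Note that $\eta^{\ell+1}=n^{-\epsilon/2}$. By Lemmas \ref{lem:null} and \ref{lem:planted}, with probability tending to one, the returned value is $\lesssim\sqrt m$ under the null law and at least $c\,n^{\epsilon/2}\sqrt m$ under the planted law. Comparing it with $n^{\epsilon/4}\sqrt m$ distinguishes the two laws in polynomial time. By Proposition \ref{prop:below}, this contradicts Hypothesis NGCA.
\end{proof}

The proof uses only the returned value, so the barrier also applies to algorithms that merely estimate $\vopt$. Table \ref{tab} lists it for equal sparsity levels.

\begin{table}[htbp]
\centering
\caption{The barrier $1/\Gamma$ for $r_1=\cdots=r_d=r=n^\gamma$.}\label{tab}
\smallskip
\begin{tabular}{ccc}
\toprule
Sparsity&Order $d$&Order $3$\\
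\midrule
$0<\gamma\le1/2$&$r^{-(d-1)/2}$&$n^{-\gamma}$\\
$1/2\le\gamma\le3/4$&$n^{-d/8}\,r^{-(d-2)/4}$&$n^{-(3+2\gamma)/8}$\\
$3/4\le\gamma\le1$&$(r/n)^{d/2}\,r^{-(d-2)/4}$&$n^{-(6-5\gamma)/4}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
Assume Hypothesis NGCA and let $\epsilon>0$. No polynomial-time algorithm attains any of the following ratios:
\begin{enumerate}
\item[(i)] $n^{-(5d-6)/16+\epsilon}$ when all $\gamma_j=3/4$, which is $n^{-9/16+\epsilon}$ for $d=3$;
\item[(ii)] $n^\epsilon\rho_A$ when $\gamma_d\le1/2$;
\item[(iii)] $n^\epsilon\rho_B$ when $\gamma_{d-2}\le1/2$ and $\gamma_{d-1}=\gamma_d\ge3/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Up to constant factors, $\kappa_j^2=r_j$ if $\gamma_j\le1/2$, and $\kappa_j^2=n/\sqrt{r_d}$ if $\gamma_j=\gamma_d\ge3/4$. Substitute these into \eqref{eq:Gamma} and compare with \eqref{eq:AB}.
\end{proof}

For $d=3$, the ratio $n^{-1/2}$ is attained by Algorithm A when $r\le\sqrt n$ and by Algorithm B when $r=n$. Table \ref{tab} excludes it throughout $1/2<\gamma<4/5$. Intermediate sparsity is thus polynomially harder than both extremes. At $\gamma=3/4$, the optimal exponent lies between $9/16$ and the value $10/16$ given by Algorithm B.

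The ratio conjectured in \cite{MY} is not the best one when $\gamma<1$, because $\rho_B$ already exceeds it by $(n/r)^{d-2}$ up to logarithms. Nevertheless, its sparsity factor $(r/n)^{d/2}$ does appear in the barrier for $r\ge n^{3/4}$. There it multiplies the dense barrier for tensors of side $r$.

\section{The Sparse Best Rank-1 Approximation Ratio}\label{sec:ratio}

We now allow arbitrary $1\le r_j\le n_j$ and use no hypothesis. The sparse counterpart of Qi's ratio is
\[
\tau=\min_{\A\ne0}\ \vopt(\A)/\|\A\|_F.
\]
Put $L_j=\ln(en_j/r_j)$ and
\[
g=\min_{B\subseteq\{1,\ldots,d\}}\ \Big(\max_{j\in B}r_jL_j\Big)\prod_{j\notin B}r_j,
\]
where an empty maximum equals $1$. In this section the modes are ordered so that $r_1L_1\le\cdots\le r_dL_d$. Distinguishing whether the last mode belongs to $B$ shows that $g=g_d$, where
\[
g_0=1,\qquad g_j=r_j\min\{L_j,\,g_{j-1}\}.
\]

\begin{theorem}\label{th:ratio}
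There are $c,C>0$, depending only on $d$, such that
\[
c\sqrt{\frac{g}{n_1\cdots n_d}}\ \le\ \tau\ \le\ C\sqrt{\frac{g}{n_1\cdots n_d}}.
\]
In particular, for equal sides and equal sparsity levels, $\tau$ has order $\sqrt{\min\{r^d,\ r\ln(en/r)\}/n^d}$.
\end{theorem}

When $r_j=n_j$ for all $j$, we have $g=\max_jn_j$, which recovers the known order of the dense ratio \cite{LNSU}. The lower bound uses a short random list of candidates, chosen without looking at the tensor. Sampling candidates to gain a logarithmic factor is an idea from the dense problem \cite{KN,HJLZ}. Let ${\rm ms}(\mathcal B)$ denote the mean of the squared entries of $\mathcal B$.

\begin{lemma}\label{lem:list}
For $0\le j\le d$ and every integer $K\ge1$, there is a random list $\mathcal F$ of at most $K$ feasible tuples $(\x_1,\ldots,\x_j)$ such that every $\mathcal B\in\R^{n_1\times\cdots\times n_j}$ satisfies
\[
\E\max_{\mathcal F}(\mathcal B\x_1\cdots\x_j)^2\ge144^{-j}\min\{g_j,\ln(eK)\}\,{\rm ms}(\mathcal B).
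\]
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ the tensor is a scalar and the claim is trivial. Let $j\ge1$ and $\lambda=\ln K$. If $\lambda<8$, a single tuple of random standard basis vectors suffices, since it gives the expectation ${\rm ms}(\mathcal B)$. Otherwise put
\[
q=\min\{r_j,\lfloor\lambda/8\rfloor\},\qquad K'=\big\lfloor\min\{n_j/q,\ e^{\lambda/(8q)}\}\big\rfloor\ge1.
\]
Draw the list $\mathcal F'$ for $(j-1,K')$. Independently, draw a uniformly random set $I$ of $qK'$ indices of mode $j$. For each $q$-subset of $I$, draw $5^q$ independent uniform unit vectors supported on it. Let $\mathcal F$ pair each member of $\mathcal F'$ with each of these vectors. Then
\[
|\mathcal F|\le K'(5eK')^q\le(5e)^q(K')^{2q}\le e^{3\lambda/8+\lambda/4}\le K.
\]

Let $\mathcal B_i$ be the $i$-th slice along mode $j$, and let $b_i$ be its largest squared value on $\mathcal F'$. Assign each $i\in I$ to a tuple attaining $b_i$. Split each resulting class into groups of size $q$ and at most one smaller group. This produces at most $|I|/q+K'=2K'$ groups. Hence, for some tuple of $\mathcal F'$ and some $q$-subset of $I$, the vector $\y\in\R^q$ of slice values satisfies
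\[
\|\y\|^2\ge\frac1{2K'}\sum\nolimits_{i\in I}b_i.
\]
The unit sphere of $\R^q$ is covered by $5^q$ balls of radius $1/2$ centered on it. So, if $\y\ne0$, with probability at least $1-1/e$ one of the drawn vectors lies within $1/2$ of $\y/\|\y\|$. Its inner product with $\y$ is at least $\frac78\|\y\|$. As $(1-1/e)(7/8)^2\ge1/4$, the induction hypothesis gives
\[
\E\max_{\mathcal F}(\mathcal B\x_1\cdots\x_j)^2\ge\frac q8\,144^{-(j-1)}\min\{g_{j-1},\ln(eK')\}\,{\rm ms}(\mathcal B).
\]
If $q=r_j$, then $\ln(eK')\ge\frac12\min\{L_j,\lambda/(8q)\}$. Otherwise $q\ge\lambda/16$. In both cases
\[
q\min\{g_{j-1},\ln(eK')\}\ge\tfrac1{16}\min\{g_j,\lambda\}\ge\tfrac1{18}\min\{g_j,\ln(eK)\},
\]
which completes the induction.
\end{proof}

The lemma yields a polynomial-time algorithm that needs no singular value decomposition.

\algbox{
\begin{center}Algorithm $(\x^0_1,\ldots,\x^0_d)={\rm list\_alg}(\A,\boldsymbol r)$\end{center}

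1. Draw the list $\mathcal F$ of Lemma \ref{lem:list} with $j=d-1$ and $K=\lfloor n_d/r_d\rfloor$.

\smallskip
2. Choose $(\x_1^0,\ldots,\x_{d-1}^0)\in\mathcal F$ maximizing $\|\tr{\A\x_1\cdots\x_{d-1}}{r_d}\|$.

\smallskip
3. Let $\x_d^0$ be the normalization of this truncated vector, or $\mathbf e_1$ if it is zero. Return $(\x_1^0,\ldots,\x_d^0)$.
}

\begin{proof}[Proof of Theorem \ref{th:ratio}]
For the lower bound, group all $n_d$ slices as in the last proof, with $q=r_d$. There are at most $n_d/r_d+K\le2n_d/r_d$ groups, and $\ln(eK)\ge L_d/2$. Hence
\[
\vopt(\A)^2\ge\E(\A\x_1^0\cdots\x_d^0)^2\ge\frac{r_d}2\,144^{-(d-1)}\min\Big\{g_{d-1},\frac{L_d}2\Big\}\,{\rm ms}(\A)\ge144^{-d}g\,{\rm ms}(\A).
\]

For the upper bound, let $B$ attain the minimum defining $g$. If $B$ is empty, take the all-one tensor. Otherwise put $S=\sum_{j\in B}r_jL_j$, and let $\mathcal B$ be a random sign tensor on the modes in $B$. For each $j\in B$ and each support of size $r_j$, choose a $\frac12$-net of the corresponding unit sphere with at most $5^{r_j}$ points. This gives at most $\prod_{j\in B}(5en_j/r_j)^{r_j}\le e^{3S}$ tuples.

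By Hoeffding's inequality, each tuple has absolute value above $\sqrt{8S}$ with probability at most $2e^{-4S}$. Since $S\ge1$, some choice of signs satisfies $\vopt(\mathcal B)\le2^d\sqrt{8S}$. Let $\A$ equal $\mathcal B$ along the modes in $B$ and be constant along the others. Then $\|\A\|_F^2=n_1\cdots n_d$, and
\[
\vopt(\A)^2=\vopt(\mathcal B)^2\prod\nolimits_{j\notin B}r_j\le8d\,4^d\,g.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

Assuming the hardness of NGCA, we proved an approximation barrier for sparse tensor BR1Approx at every polynomial sparsity level. It identifies regimes in which two of the simplest known algorithms have optimal exponents. It also shows that third-order instances with $r=n^{3/4}$ are polynomially harder than both very sparse and dense ones. In addition, we determined the sparse best rank-1 approximation ratio of every tensor space, up to a factor depending only on the order.

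The main remaining question is whether the last two rows of Table \ref{tab} can be attained up to a factor $n^\epsilon$. We conjecture that they can. The optimal exponent over all equal sparsity levels would then be $(5d-6)/16$.

\begin{thebibliography}{99}\small
\bibitem{BV} S.~C. Brubaker and S.~Vempala. Random tensors and planted cliques. In \emph{APPROX-RANDOM}, 2009.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{CPR} S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein. On the approximability of sparse PCA. In \emph{COLT}, 2016. arXiv:1507.05950.
\bibitem{CD} D.~Choo and T.~d'Orsi. The complexity of sparse tensor PCA. In \emph{NeurIPS}, 2021. arXiv:2106.06308.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
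\bibitem{DKPP} I.~Diakonikolas, S.~Karmalkar, S.~Pang, and A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. In \emph{FOCS}, 2024.
\bibitem{DH} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 52, 2024.
\bibitem{FK} A.~Frieze and R.~Kannan. A new approach to the planted clique problem. In \emph{FSTTCS}, 2008.
\bibitem{HJLZ} S.~He, B.~Jiang, Z.~Li, and S.~Zhang. Probability bounds for polynomial functions in random variables. \emph{Math. Oper. Res.}, 39, 2014.
\bibitem{KN} S.~Khot and A.~Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem{KWB} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
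\bibitem{LNSU} Z.~Li, Y.~Nakatsukasa, T.~Soma, and A.~Uschmajew. On orthogonal tensors and best rank-one approximation ratio. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018.
\bibitem{LZ} Y.~Luo and A.~R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann. Statist.}, 50, 2022.
\bibitem{MW} C.~Mao and A.~S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem{MY} X.~Mao and Y.~Yang. Several approximation algorithms for sparse best rank-1 approximation to higher-order tensors. arXiv:2012.03092, 2020.
\bibitem{Qi} L.~Qi. The best rank-one approximation ratio of a tensor space. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011.
\bibitem{So} A.~M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. \emph{Math. Program.}, 129, 2011.
\bibitem{THZ} R.~Tang, Y.~Han, and A.~R. Zhang. From reverse detection--estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.
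\bibitem{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In \emph{COLT}, 2022.
\end{thebibliography}
\end{document}
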